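# A Short Proof of the Response Incentive Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

When can a decision problem force every optimal policy to respond to a given variable? Carey et al. (2020) answered this with a graphical criterion for single-decision causal influence diagrams. We give a short proof of the criterion from the definitions alone. Earlier completeness proofs route parities along a system of paths, which may overlap. Our model is defined without choosing any path: each node tests whether its parents agree with a coin flip of its own. Comparing two settings of the coins then exhibits the incentive. The same argument yields the criterion for value of information.

## 1 Introduction

Acting well often requires reacting to events, including events that are not observed directly. For instance:

- A heating controller reacts to an open window, although it sees only a thermometer.
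- A lending model may react to an applicant's ethnicity, although it sees only a postcode.

Carey et al. (2020) say that a variable has a *response incentive* when all optimal policies are sensitive to interventions on it. Their Theorem 10 characterizes the diagrams in which this can happen. The theorem also appears, with a revised proof, in Everitt et al. (2021, Theorem 12).

The hard direction is completeness, where a model with the incentive must be built on an arbitrary diagram that meets the criterion. The existing constructions choose a d-connecting path, a path from each of its colliders to an observation, a path from the decision to a utility, and a path from the intervened variable to an observation. They assign functions according to each node's role on these paths, and must ensure that signals neither interfere nor leak where the paths meet.

This paper removes that bookkeeping. After fixing notation (Section 2), we state the criterion and define a model in which all structure nodes run the same test (Section 3). We then treat two neighbouring criteria (Section 4), compare with earlier proofs (Section 5), and conclude (Section 6). The proofs are in Appendix A. They invoke no outside result, not even the soundness or completeness of d-separation.

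## 2 Setup

We use the framework of Carey et al. (2020), with one decision throughout.

### 2.1 Causal influence diagrams

**Definition 1 (Causal influence diagram).** A *causal influence diagram* (CID) is a finite directed acyclic graph $\mathcal G$ consisting of *structure nodes*, one *decision* $D$, and childless *utility nodes*.

We write $\mathbf{Pa}_V$ for the parents of $V$ and put $\mathbf{Fa}_D=\mathbf{Pa}_D\cup\{D\}$. The parents of $D$ are called *observations*, and a joint value for them is a *context*. Every node counts as its own ancestor and descendant. The utility nodes descending from $D$ form the set $\mathbf U^D$. Paths do not repeat nodes, and the *tail* of an edge $Y\to V$ is $Y$.

### 2.2 Structural causal influence models

**Definition 2 (Structural causal influence model).** A *structural causal influence model* (SCIM) on $\mathcal G$ specifies:

- a finite domain for each node, consisting of real numbers for utility nodes;
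- mutually independent, finite-valued exogenous variables $\mathcal E_V$, one per node;
- an equation $V=f_V(\mathbf{Pa}_V,\mathcal E_V)$ for each $V\ne D$.

A *policy* $\pi$ supplies the remaining function $f_D=\pi$. It is *optimal* if it maximizes $\mathbb E_\pi[\mathcal U]$, where $\mathcal U$ is the sum of the utility nodes.

Given a policy and an exogenous setting $\varepsilon$, evaluating the equations in topological order gives values $V(\varepsilon)$. The intervention $\mathrm{do}(X=x)$ replaces $f_X$ with the constant $x$, giving values $V_x(\varepsilon)$. Changing the function at a node can affect only its descendants. In particular, the context does not depend on the policy.

## 3 Response incentives

### 3.1 Definition

**Definition 3 (Response incentive; Carey et al., 2020).** A SCIM has a *response incentive* on a structure node $X$ if, under each optimal policy, $D_x(\varepsilon)\ne D(\varepsilon)$ for some $x$ and $\varepsilon$.

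A CID is *compatible with* an incentive if some SCIM on it has that incentive.

### 3.2 Graphical criterion

**Definition 4 (d-connection).** An interior node of a path is a *collider* if both adjacent path edges point into it. The path is *active* given a set $\mathbf Z$ if every collider has a descendant in $\mathbf Z$ and no other interior node is in $\mathbf Z$. Two nodes outside $\mathbf Z$ are *d-connected* given $\mathbf Z$ if an active path joins them.

**Theorem 5 (Response incentive criterion; Carey et al., 2020, Theorem 10).** *A CID is compatible with a response incentive on a structure node $X$ if and only if there are an observation $W$ and a utility node $U$ such that*

1. *$X$ is an ancestor of $W$,*
2. *$D$ is an ancestor of $U$, and*
3. *$W$ and $U$ are d-connected given $\mathbf{Fa}_D\setminus\{W\}$.*

*Proof.* Combine Lemmas 10 and 11 of Appendix A. ∎

An observation $W$ that satisfies conditions 2 and 3 for some $U$ is called *requisite*.

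### 3.3 The agreement model

The following model witnesses the *if* direction.

**Definition 6 (Agreement model).** Fix an observation $W$ and a utility node $U$, and call the observations other than $W$ *masked*. Structure nodes have domain $\{-1,0,1\}$ and $D$ has domain $\{-1,1\}$. Utility nodes other than $U$ are constantly $0$. Each $\mathcal E_V$ is uniform on $\{-1,1\}$.

Let $V$ be a structure node or $U$. Say that $V$ *passes* if its masked parents are nonzero and all its other parents equal $\mathcal E_V$. Set

$$
V=\begin{cases}
0 & \text{if } V \text{ does not pass},\\
1 & \text{if } V \text{ passes and is masked or is } U,\\
\mathcal E_V & \text{otherwise}.
\end{cases}
$$

The value $0$ signals a disagreement and spreads downstream. If the agent sees no zero, it can be paid only when all the coins along an active path from $W$ to $U$ agree with each other and with its decision. It must therefore copy $W$. Setting any ancestor of $W$ to zero makes this impossible.

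For example, take the diagram $X\to W\to C\leftarrow S\to U$ with the further edges $W\to D$, $C\to D$ and $D\to U$. If the agent sees $W=s\neq 0$ and $C=1$, then $S=s$, so only the decision $s$ can earn utility. Under $\mathrm{do}(X=0)$ it sees $W=C=0$, whatever the coins show.

## 4 Applications

### 4.1 Value of information

An observation is *material* if no optimal policy ignores it. Equivalently, removing its link to $D$ lowers the attainable expected utility.

**Corollary 7 (Materiality criterion; Everitt et al., 2021, Theorem 9).** *An observation is material in some SCIM on $\mathcal G$ if and only if it is requisite.*

*Proof.* By Lemma 10, some optimal policy ignores all nonrequisite observations. If $W$ is requisite, equation (2) in the proof of Lemma 11 shows that every optimal policy of the agreement model distinguishes two contexts that differ only at $W$. ∎

For an unobserved non-descendant of $D$, the value of information criterion follows by first adding a link from that node to $D$.

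### 4.2 Control incentives

Carey et al. (2020) give one other graphical criterion. Let $\mathcal U_{X_d}(\varepsilon)$ denote $\mathcal U_x(\varepsilon)$ evaluated at $x=X_d(\varepsilon)$. A node $X$ has a *control incentive* if, for each optimal $\pi$, some decision $d$ and some context $\mathbf o$ of positive probability satisfy $\mathbb E_\pi[\mathcal U_{X_d}\mid\mathbf o]\ne\mathbb E_\pi[\mathcal U\mid\mathbf o]$.

**Theorem 8 (Control incentive criterion; Carey et al., 2020, Theorem 7).** *A CID is compatible with a control incentive on $X$ if and only if $X$ is a descendant of $D$ and an ancestor of a utility node.*

The original proof is already short, and we claim no improvement on it. Appendix A.3 gives a variant based on spreading zeros, so that both criteria are proved here.

## 5 Related Work

We discuss earlier work on (1) completeness and (2) soundness.

### 5.1 Completeness

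The closest proofs are those of Carey et al. (2020, Lemma 22) and Everitt et al. (2021, Lemma 28), which build on Everitt et al. (2019). They generate random signs at the forks of an active path, multiply them at the colliders, and carry the products to the decision. Lee and Bareinboim (2020) use the same parity scheme for materiality. Van Merwijk et al. (2022) and Carey et al. (2024) extend it to several decisions, and Section 3.1 of the latter reviews the single-decision scheme. Table 1 summarizes what changes here.

| | Parity constructions | Agreement model |
|---|---|---|
| Data needed to define the model | an active path with $m$ colliders and $m+2$ directed paths | the nodes $W$ and $U$ |
| Forks, chains and colliders | have different functions | run the same test |
| Overlapping paths | must be separated or analysed | need no treatment |
| Dependence on $X$ | built around a path from $X$ | none |
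| Final step | independence of a hidden sign from the intervened context | comparison of two exogenous settings |

*Table 1: Two ways to prove completeness of the response incentive criterion.*

The bookkeeping that we avoid is delicate. On the diagram $X\to W\to D\to U$ with the extra edge $W\to U$, the vector-valued construction of Carey et al. (2020) keeps the random sign in a coordinate of $W$ that no intervention on $X$ touches. A policy reading that coordinate is optimal and unresponsive. The appropriate benchmark is therefore the revised proof of Everitt et al. (2021).

We retain two ideas from these papers: rewarding the agent for guessing a sign, and erasing information by intervening with zero. Using an observed child to impose a constraint on its parents is also a standard device for Bayesian networks (see Pearl, 1988). Zhang et al. (2026) characterize d-separation through deterministic models, with a witness built from a chosen connecting path. What is new here, to our knowledge, is running one agreement test throughout the graph and letting failures spread. This single mechanism both reports on the colliders and transmits the intervention.

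Parity models do have a quantitative advantage: their agent can always earn the reward, whereas ours may earn it with exponentially small probability. Theorem 5 does not concern the size of this probability.

### 5.2 Soundness

That nonrequisite observations can be ignored is due to Fagiuoli and Zaffalon (1998) and Lauritzen and Nilsson (2001). The proof of Carey et al. (2020) uses the soundness of d-separation, its intersection property and a rule of the do-calculus. We instead factorize the expected utility once, which also avoids conditioning on contexts that may have probability zero. The technique is classical. Factorizing over an ancestral set follows Lauritzen et al. (1990), and deleting the edges that leave the conditioning set follows Darwiche (2009).

## 6 Conclusion

The response incentive criterion rests on one factorization and one local test. For each requisite observation, a single three-valued model makes that observation material and places a response incentive on all its ancestors at once. We leave open whether a similar test can shorten the completeness proofs for diagrams with several decisions.

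## A Proofs

### A.1 Preliminaries

**Lemma 9.** *A path from an observation $W$ to a utility node is active given $\mathbf{Fa}_D\setminus\{W\}$ if and only if*

- *(a) none of its edges has its tail in $\mathbf{Fa}_D\setminus\{W\}$, and*
- *(b) each of its colliders is an ancestor of $D$.*

*Proof.* The endpoints lie outside the conditioning set, and an interior node is a non-collider exactly when it is the tail of a path edge. The conditioning set contains $D$ and consists of ancestors of $D$, so having a descendant in it is the same as being an ancestor of $D$. ∎

### A.2 Response incentives

**Lemma 10 (Soundness).** *Every SCIM has an optimal policy that is a function of requisite observations alone. Hence only ancestors of requisite observations can have a response incentive.*

*Proof.* The second claim follows from the first, since intervening on any other structure node leaves the inputs of that policy unchanged.

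The policy affects only the utilities in $\mathbf U^D$. If there are none, a constant policy is optimal. Otherwise, let $\mathbf A\supseteq\mathbf{Fa}_D$ be the set of ancestors of $\mathbf U^D$. Form an undirected graph $H$ on $\mathbf A$ from the edges whose tail lies outside $\mathbf{Fa}_D$. Note that $D$ is isolated in $H$. Let $\mathbf C$ be the union of the components of $H$ that meet $\mathbf U^D$, and put $\mathbf B=\mathbf A\setminus(\mathbf C\cup\{D\})$. Let $\mathbf R$ be the set of observations that lie in $\mathbf C$ or have a child in $\mathbf C$.

*Step 1: each $W\in\mathbf R$ is requisite.* Follow $H$ from $W$ to $\mathbf U^D$, first stepping to a child in $\mathbf C$ if $W\notin\mathbf C$. This gives a path in $\mathbf A$ satisfying (a). Let $V$ be its first node that is not an ancestor of $D$, which exists because the last node is not. Replace the part after $V$ with a directed path from $V$ to $\mathbf U^D$. The nodes before $V$ are ancestors of $D$ and the rest are not, so no node repeats and (a) still holds. All colliders precede $V$, so (b) holds too.

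*Step 2: some optimal policy uses only $\mathbf R$.* Put $p_V(v\mid\mathbf{pa}_V)=\Pr(f_V(\mathbf{pa}_V,\mathcal E_V)=v)$. Only $p_D$ depends on the policy. Since $\mathbf A$ contains the parents of its members and the exogenous variables are independent, the distribution of $\mathbf A$ is $\prod_{V\in\mathbf A}p_V$.

Each node of $\mathbf A$ is adjacent in $H$ to all its parents outside $\mathbf{Fa}_D$. Moreover, each child of $D$ in $\mathbf A$ lies in $\mathbf C$, because a directed path from it to $\mathbf U^D$ avoids $\mathbf{Fa}_D$. So the factors indexed by $\mathbf B$ involve only $\mathbf B\cup\mathbf{Pa}_D$, while those indexed by $\mathbf C$ involve only $(\mathbf C\setminus\mathbf{Pa}_D)\cup\mathbf R\cup\{D\}$. Also $\mathbf U^D\subseteq\mathbf C\setminus\mathbf{Pa}_D$. Summing separately over the values of $\mathbf B\setminus\mathbf{Pa}_D$ and of $\mathbf C\setminus\mathbf{Pa}_D$ gives

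$$
\mathbb E_\pi\Big[\sum_{U\in\mathbf U^D}U\Big]=\sum_{\mathbf o}h(\mathbf o)\sum_d p_D(d\mid\mathbf o)\,g(\mathbf o_{\mathbf R},d).
$$

Here $\mathbf o$ ranges over contexts, $\mathbf o_{\mathbf R}$ is its restriction to $\mathbf R$, and

$$
h=\sum_{\mathbf B\setminus\mathbf{Pa}_D}\ \prod_{V\in\mathbf B}p_V\ \ge 0,
\qquad
g=\sum_{\mathbf C\setminus\mathbf{Pa}_D}\Big(\sum_{U\in\mathbf U^D}u\Big)\prod_{V\in\mathbf C}p_V .
$$

Neither $h$ nor $g$ depends on $\pi$. It is therefore optimal to choose, for each value of $\mathbf o_{\mathbf R}$, one decision maximizing $g(\mathbf o_{\mathbf R},\cdot)$. ∎

**Lemma 11 (Completeness).** *If $W$ and $U$ satisfy conditions 2 and 3 of Theorem 5, then their agreement model has a response incentive on every ancestor $X$ of $W$.*

*Proof.* In this model *zeros spread*: any node other than $D$ that has a zero parent is itself zero.

For $s=\pm1$, let $\mathbf o^s$ be the context in which $W=s$ and all masked observations are $1$. Let $\varepsilon^s$ be the setting with $\mathcal E_D=1$ and every other $\mathcal E_V=s$. If $D$ is held at $s$, induction in topological order shows that every test is passed at $\varepsilon^s$. So $\varepsilon^s$ produces the context $\mathbf o^s$, and the decision $s$ earns $U=1$ there.

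*Step 1: whenever the context is $\mathbf o^s$ and $U=1$, the decision is $s$.* No ancestor of $U$ is zero. Indeed, $D$ is never zero, and a zero at another ancestor would spread to $U$ or to an observation. Thus every ancestor of $U$ other than $D$ passes. For each edge $Y\to V$ between ancestors of $U$ with $Y\notin\mathbf{Fa}_D\setminus\{W\}$ and $V\ne D$, it follows that

$$
\mathcal E_Y=Y=\mathcal E_V. \tag{1}
$$

Take an active path from $W$ to $U$. Following its arrows from any of its nodes leads to a collider or an endpoint, so by (b) all its nodes are ancestors of $U$. The path avoids $D$, since by (a) the only edge at $D$ that it could use is $W\to D$, and an interior node needs two. Hence (1) applies to all its edges, and $\mathcal E_U=\mathcal E_W=W=s$.

Now take a directed path $D\to V\to\cdots\to U$, where possibly $V=U$. Since $V$ passes, $D=\mathcal E_V$. Applying (1) to the remaining edges gives $D=\mathcal E_U=s$.

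*Step 2: every optimal policy $\pi$ satisfies*

$$
\pi(\mathbf o^s,1)=s\qquad\text{for } s=\pm1. \tag{2}
$$

Otherwise, by Step 1, $\pi$ earns nothing on the event $\{\mathbf{Pa}_D=\mathbf o^s,\ \mathcal E_D=1\}$. Changing this one entry of $\pi$ to $s$ then loses nothing, as $U\ge0$, and gains $1$ at the setting $\varepsilon^s$, which has positive probability.

*Step 3: every optimal policy responds to $X$.* Intervene with $x=0$. Zeros spread to all observations descending from $X$, including $W$, because a directed path to an observation cannot contain $D$. The other observations are masked and unaffected, so they equal $1$ at both $\varepsilon^{1}$ and $\varepsilon^{-1}$. The policy thus receives the same input in both settings, and

$$
D_x(\varepsilon^{1})=D_x(\varepsilon^{-1}).
$$

But $D(\varepsilon^{1})=1$ and $D(\varepsilon^{-1})=-1$ by (2). Hence $D_x(\varepsilon^s)\ne D(\varepsilon^s)$ for one of the two signs $s$. ∎

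### A.3 Control incentives

*Proof of Theorem 8.* If $X$ does not descend from $D$, then $X_d=X$, and setting a node to the value it already has changes nothing. If $X$ is not an ancestor of a utility node, then no intervention on it changes $\mathcal U$. Either way $\mathcal U_{X_d}=\mathcal U$, so there is no control incentive.

Conversely, give all nodes domain $\{0,1\}$, make the exogenous variables constant, and let each node other than $D$ be the product of its parents (an empty product is $1$). Descendants of $D$ then equal $D$, and all other nodes equal $1$. An optimal policy chooses $1$ in the only possible context, making every utility $1$. For $d=0$ we have $X_d=0$, and setting $X$ to $0$ turns some utility to $0$. Thus $\mathcal U_{X_d}<\mathcal U$. ∎
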